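# A non-degeneracy criterion for nearest neighbour statistics

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be the sum, over an independent sample of $n$ points in $\mathbb R^d$, of a function of each point and its $k$ nearest neighbours, with $k$ fixed. Limit theorems for $S_n$ require that the summands do not cancel, and this is usually checked one statistic at a time. We show that cancellation is impossible when the points have a density. For large $n$, the sum obeys a Kolmogorov–Rogozin inequality, uniformly over all measurable functions. If the summands have bounded kurtosis, then $S_n$ is asymptotically normal and its variance is comparable with $n$ times that of one summand. For the Euclidean norm the comparison constants depend on neither the dimension nor the density, although the required sample size may. More generally, among tie-free distributions satisfying a weak doubling condition, the variance bound always holds for $k=1$, and holds for $k\ge2$ if and only if small balls with different centres typically differ in measure. It fails for the Cantor distribution, and so does the central limit theorem.

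**Keywords:** nearest neighbours; variance lower bounds; concentration functions; central limit theorem; noise estimation

## 1. Introduction

Let $Z_i=(X_i,Y_i)$, $i\ge1$, be independent and identically distributed. The location $X_i\in\mathbb R^d$ has distribution $F$. The optional mark $Y_i$ lies in any measurable space and may depend on $X_i$. Distances are measured between locations, in any fixed norm, and $B(x,r)$ is a closed ball. We assume throughout that $F$ is *continuous*, meaning that
$$P(\|X_1-X_2\|=\|X_1-X_3\|)=0 .$$
Let $\nu_i(n,\ell)$ be the index of the $\ell$th nearest neighbour of $X_i$ among $X_1,\dots,X_n$. Fix $k\ge1$. A *kernel* is a measurable real function $h$ of $k+1$ marked points, and may change with $n$. Put
$$h_{i,n}=h(Z_i,Z_{\nu_i(n,1)},\dots,Z_{\nu_i(n,k)}),\qquad S_n=\sum_{i=1}^n h_{i,n},\qquad H_n=S_n/n. \tag{1.1}$$
When they exist, $\mu_n$, $\sigma_n^2$ and $\kappa_n=E(h_{1,n}-\mu_n)^4/\sigma_n^4$ are the mean, variance and kurtosis of $h_{1,n}$.

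Evans (2008) obtained a strong law for $H_n$ under bounded kurtosis from an upper bound on $\operatorname{var}(S_n)$. He left two matters open: a lower bound on the variance, which would give a central limit theorem, and the exponential growth of his constant with $d$. We address both.

Two properties of $F$ are involved. For $0<\tau<1$, let $\rho_x(\tau)$ be the least $r$ with $F(B(x,r))\ge\tau$. By continuity, equality holds for $F$-almost every $x$. Let $X$ have distribution $F$. We call $F$ *doubling* if for every $\epsilon>0$ there is $a>1$ such that
$$\limsup_{\tau\to0}P\big(\rho_X(a\tau)<2\rho_X(\tau)\big)<\epsilon. \tag{1.2}$$
This holds whenever $\limsup_{r\to0}F(B(x,2r))/F(B(x,r))<\infty$ almost everywhere.

For $w\in B(x,\rho_x(\tau))$, define
$$s_\tau(x,w)=\tau^{-1}\inf\big\{F\big(B(x,r)\,\triangle\,B(w,s)\big):\ \|x-w\|\le r\le\rho_x(\tau),\ s\ge\|x-w\|\big\}.$$
Given $X$, draw $X'$ from $F$ conditioned on $B(X,\rho_X(\tau))$. We call $F$ *separating* if for every $\epsilon>0$ there is $\eta>0$ such that
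$$\limsup_{\tau\to0}P\big(s_\tau(X,X')<\eta\big)<\epsilon. \tag{1.3}$$
In words, balls about two nearby points, each containing both points, rarely cover nearly the same part of the distribution.

We call $F$ *admissible* if it is doubling and, in the case $k\ge2$, also separating. Every distribution with a density is admissible (lemma 2.1).

Write $Q(V;t)=\sup_aP(a\le V\le a+t)$, and let $\langle u\rangle$ be the distance from $u$ to $2\pi\mathbb Z$. Our main result needs no moments and no regularity of the kernel.

**Theorem 1.1.** *Let $F$ be admissible and $\epsilon>0$. There are positive constants $c,C,n_0$ such that the following hold for all $n\ge n_0$, all kernels and all $t\ge0$.*

(i) *If $Q(h_{1,n};t)\le1-\epsilon$, then $Q(S_n;t)\le C/\sqrt n$.*

(ii) *If $P(\langle h_{1,n}-a\rangle>t)\ge\epsilon$ for every $a\in\mathbb R$, then $|Ee^{\mathrm iS_n}|\le e^{-cnt^2}+n^{-3/4}$.*

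For independent summands, (i) is the Kolmogorov–Rogozin inequality (Rogozin 1961).

**Theorem 1.2.** *Let $F$ be admissible, and suppose that $0<\sigma_n<\infty$ and $\kappa_n\le\kappa$. There are positive constants $c,C,n_0$, depending on the kernels only through $k$ and $\kappa$, such that*
$$c\,n\sigma_n^2\le\operatorname{var}(S_n)\le C\,n\sigma_n^2\qquad(n\ge n_0). \tag{1.4}$$
*Moreover, $(S_n-n\mu_n)/\sqrt{\operatorname{var}(S_n)}\to N(0,1)$ in distribution.*

**Theorem 1.3.** *If the norm is Euclidean and $F$ has a density, then $c$ and $C$ can be chosen to depend only on $(k,\epsilon)$ in theorem 1.1, and only on $(k,\kappa)$ in theorem 1.2. The threshold $n_0$ may depend on $d$ and $F$.*

Separation is necessary as well as sufficient.

**Theorem 1.4.** *Let $k\ge2$. If $F$ is not separating, there are kernels with values in $\{-1,0,1\}$ for which $\liminf\sigma_n>0$ and $\liminf\operatorname{var}(S_n)/n=0$. Hence a doubling distribution satisfies (1.4) for all kernels of bounded kurtosis if and only if it is separating.*

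The central step is an inversion. We show that if $S_n-S_{n-1}$ is close to a constant with high probability, then so is $h_{1,n}$. To do this we insert small clusters near one sample point, and take an alternating sum over the resulting configurations in which every other point's contribution cancels. We then find of order $n$ conditionally independent terms inside $S_n$, which gives theorem 1.1.

Central limit theorems for nearest neighbour statistics go back to Bickel & Breiman (1983). Chatterjee (2008, theorem 3.4) bounds the distance to normality for arbitrary kernels in terms of the variance, and explicitly leaves the variance as a separate problem. The general lower bounds of Penrose & Yukich (2001), Last *et al.* (2016) and Schulte & Trapp (2022) require non-degeneracy of the cost of adding points, which must be verified for each functional.

Two earlier results are closest to ours. Penrose & Peres (2011, theorem 5.1) treat a fixed translation-invariant kernel, applied to a rescaled sample with independent marks and a bounded, almost everywhere continuous density. Given a central limit theorem, and given that the *sum* over some finite sample is non-constant, they obtain a positive limiting variance and a local limit theorem. Lachièze-Rey (2019, theorem 1.4) obtains a positive limiting variance for nearest neighbour functionals of a stationary Poisson process, built from a fixed function that does not vanish almost everywhere. Our hypotheses on the kernel concern only the law of one summand, and our bounds are uniform over kernels. We know of no earlier characterization of the sampling distributions that permit cancellation. For stationary $m$-dependent sequences, degenerate sums are described by Janson (2015).

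## 2. Applications

### (a) Admissible distributions

Call $F$ *locally flat* if, for $F$-almost every $x$, the measures $A\mapsto F(x+rA)/F(B(x,r))$ converge vaguely as $r\to0$ to Lebesgue measure on a non-zero linear subspace, normalized to give the unit ball mass one. By Lebesgue's differentiation theorem, this covers every density on $\mathbb R^d$ and every density on a $C^1$ submanifold of positive dimension. The following is proved in appendix A.

**Lemma 2.1.** *A continuous, locally flat distribution satisfies (1.2) with $a=2^d+1$ and (1.3) with $\eta=2^{-d-1}\epsilon$.*

*(i) The Cantor distribution.* The middle-thirds Cantor distribution is continuous and doubling. Let $C(x,y)$ be the smallest interval of the Cantor construction containing $x$ and $y$, and take
$$h(x,y_1,y_2)=\operatorname{sign}(y_1-x)\,\mathbf 1\{y_2\notin C(x,y_1)\}+\mathbf 1\{|x-y_1|>x\}.$$
Almost surely, sample points in a construction interval are closer to each other than to any sample point outside it. So the first term is non-zero exactly when $x$ and $y_1$ are alone in $C(x,y_1)$, and then their two contributions cancel.

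This event has probability at least $(n-1)2^{-m}(1-2^{-m})^{n-2}\ge1/(2e)$, where $2^{m-1}<n\le2^m$. The second term can be non-zero only at the leftmost point. Thus $\liminf\sigma_n>0$ and the kurtosis is bounded, yet $S_n\in\{0,1\}$. The hypotheses of Evans' strong law therefore do not imply a central limit theorem.

*(ii) A lacunary distribution.* Doubling cannot be dropped when $k=1$. Let $X=\sum_l a_l4^{-J_l}$, where the $J_l$ are independent and uniform on $\{1,\dots,4^l\}$, $a_1=1$ and $a_{l+1}=4^{-4^l-2}a_l$. For $n=2^l\prod_{i<l}4^i$, take $h(x,y)=g(x)-g(y)$ with $g=(-1)^{J_l}$.

The sample points with given $J_1,\dots,J_{l-1}$ form a block of about $2^l$ points. A point that is not leftmost in its block, and is alone there with its value of $J_l$, has its left neighbour as nearest neighbour. The gap between their values of $J_l$ has asymptotically uniform parity, so $\sigma_n^2\to2$. With probability tending to one, a new point $z$ between $p$ and $q$ changes the sum by $h(z,p)+h(q,z)-h(q,p)=0$. The change is always bounded, so (3.1) below gives $\operatorname{var}(S_n)=o(n)$ along this sequence.

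### (b) Nearest neighbour distances

Let $F$ have a density $f$. Weighted Kozachenko–Leonenko entropy estimators are, up to centring, the means $H_n$ for
$$h=\sum_{\ell=1}^kw_\ell\log\big(n\|x-y_\ell\|^d\big),$$
where we take fixed weights that are not all zero. Here $h_{1,n}$ converges in law to the non-constant variable $\sum w_\ell\log(\Gamma_\ell/(vf(X)))$, where $v$ is the volume of the unit ball and the $\Gamma_\ell$ are the arrival times of an independent unit Poisson process. Theorem 1.1(i) gives
$$\sup_aP\big(|H_n-a|\le u/\sqrt n\big)\le C(u+n^{-1/2})\qquad(u>0)$$
for large $n$. No density and no such weights can give an error of smaller order than $n^{-1/2}$.

### (c) Noise estimation

Let $Y=m(X)+R$, where $R$ is non-constant and independent of $X$. Evans & Jones (2008) estimate $ER^k$ by $H_n$ with
$$h_{i,n}=\prod_{\ell=1}^k(Y_i-Y_{\nu_i(n,\ell)}).$$
Suppose only that $F$ is admissible, $m$ is measurable and $E|Y|^{4k}<\infty$.

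By lemma 4.1(i), the law of each neighbour is at most a constant multiple of the law of $Z_1$. Hölder's inequality then bounds $Eh_{1,n}^4$, and Lusin's theorem gives $m(X_{\nu_1(n,\ell)})-m(X_1)\to0$ in probability. So $h_{1,n}$ converges in law to $\prod_\ell(R_0-R_\ell)$, where the $R_\ell$ are independent copies of $R$. This limit has zero in its support but is not almost surely zero. By theorem 1.2, the estimator is asymptotically normal about its mean, with variance of exact order $1/n$.

### (d) Counts

**Corollary 2.2.** *Let $F$ be admissible and the kernels integer-valued, with $E(h_{1,n}-\mu_n)^4$ bounded. Suppose that for some $\epsilon>0$ we have $P(h_{1,n}\equiv a\bmod q)\le1-\epsilon$ for all $a$, all $q\ge2$ and all large $n$. Put $v_n^2=\operatorname{var}(S_n)$, and let $\phi$ be the standard normal density. Then*
$$\sup_{j\in\mathbb Z}\Big|v_nP(S_n=j)-\phi\Big(\frac{j-n\mu_n}{v_n}\Big)\Big|\to0 .$$

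This covers all indicator kernels with $\epsilon\le\mu_n\le1-\epsilon$. An example is the leave-one-out error count of a nearest neighbour classifier whose error rate stays away from $0$ and $1$. The proof is in §4(f).

## 3. The add-one cost

For a given kernel, put $\Delta_n=S_n-S_{n-1}$, using that kernel in both sums. The inequality of Efron & Stein (1981), in the form used by Evans (2008, equation (3.8)), is
$$\operatorname{var}(S_n)\le(n+1)E\Delta_{n+1}^2. \tag{3.1}$$
We need two statements in the opposite direction, both proved in §4. Let $[u]$ stand for either $|u|$ or $\langle u\rangle$. We use only that $[\,\cdot\,]$ is even and subadditive.

**Proposition 3.1.** *Let $F$ be admissible and $\epsilon>0$. There are $\delta\in(0,1)$ and $\Lambda\ge1$ such that, for large $n$ and all $h$, $a\in\mathbb R$ and $t\ge0$,*
$$P([\Delta_n-a]>t)\le\delta\quad\Longrightarrow\quad P([h_{1,n}-a]>\Lambda t)\le\epsilon .$$

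**Proposition 3.2.** *Let $0<\delta<1$, $0<\theta\le\delta^2/(16k(k+3))$ and $m=\lfloor\theta n\rfloor$. For large $n$, the following holds for every kernel and all Borel sets $A_1,A_2$ with $P(\Delta_{n-m+1}\in A_i)\ge\delta$ for $i=1,2$. The sum $S_n$ has the law of*
$$S'+\sum_{i=1}^Ne_ib_i,$$
*where $b_i\in A_2-A_1$, the $e_i$ are independent fair $\{0,1\}$ variables independent of $(S',N,b_1,b_2,\dots)$, and $P(N<\delta^2m/4)\le n^{-3/4}$.*

*Proof of theorem 1.1.* Take $\delta,\Lambda$ from proposition 3.1 for $\epsilon/4$. Choose $\theta\le\epsilon/(2k)$ as allowed by proposition 3.2 for $\delta/4$. Put $n'=n-m+1$ and $\Delta=\Delta_{n'}$. By exchangeability, $P(h_{1,n'}\ne h_{1,n})\le k\theta\le\epsilon/2$. Hence
$$\inf_aP([h_{1,n}-a]>u)\ge\epsilon\quad\Longrightarrow\quad\inf_aP([\Delta-a]>u/\Lambda)\ge\delta. \tag{3.2}$$

For (i), take $u=t/2$, so that $Q(\Delta;t/\Lambda)\le1-\delta$. If $a$ is the lower $\delta/2$ quantile of $\Delta$, then $A_1=(-\infty,a]$ and $A_2=(a+t/\Lambda,\infty)$ each have probability at least $\delta/2$. In proposition 3.2, every $b_i$ then exceeds $t/\Lambda$.

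By the lemma of Erdős (1945), $\sum e_ib_i$ lies in a given closed interval of length $t/\Lambda$ with conditional probability at most $N^{-1/2}$. Thus $Q(S_n;t/\Lambda)\le8/(\delta\sqrt m)+n^{-3/4}$. Finally, $Q(S_n;t)\le\lceil\Lambda\rceil Q(S_n;t/\Lambda)$.

For (ii), we may assume $0<t<\pi$. Put $t'=\delta t/(\pi\Lambda)$. By averaging, some arc $[b,b+t']$ contains $\Delta$ modulo $2\pi$ with probability at most $t'/(2\pi)\le\delta/4$. Use (3.2) with $u=t$, and apply the quantile argument to the representative of $\Delta$ in $[b,b+2\pi)$. This gives sets
$$A_1=(b+t',a]+2\pi\mathbb Z,\qquad A_2=(a+t',b+2\pi)+2\pi\mathbb Z,$$
each of probability at least $\delta/4$. Now $\langle b_i\rangle\ge t'$, so
$$|Ee^{\mathrm iS_n}|\le E\prod_{i\le N}|\cos(b_i/2)|\le Ee^{-Nt'^2/8}\le e^{-cnt^2}+n^{-3/4}.\qquad\blacksquare$$

## 4. Proofs

The phrase "for large $n$" allows a threshold that depends on $F$ and on the constants already chosen, but never on the kernel or on $t$.

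### (a) Standard results

The first lemma is classical; see Stone (1977) and Evans (2008, §4).

**Lemma 4.1.** (i) *There is $\beta$, depending only on the normed space, such that in a finite set without ties each point is among the $\ell$ nearest neighbours of at most $\beta\ell$ others.*

(ii) *The $F$-measure of the ball about $X_1$ through $X_{\nu_1(n,\ell)}$ has the $\mathrm{Beta}(\ell,n-\ell)$ distribution.*

The second is proved in appendix A. In a sample of size between $n$ and $2n$, the *list* of a point consists of that point and its $\lceil\log^2n\rceil$ nearest neighbours, in order, with their indices and marks.

**Lemma 4.2.** (i) *Fix a set containing at least half of the indices. With probability $1-O(n^{-3})$, every list contains at least $k+2$ of these indices.*

(ii) *Fix disjoint non-empty sets of indices $P_1,\dots,P_m$. Let $T_1,\dots,T_m$ be functions of the sample, bounded in modulus by $b$. Suppose that, outside an event of probability $O(n^{-3})$, each $T_i$ is determined by the lists that meet $P_i$. Then $\operatorname{var}(\sum T_i)=O(b^2n\log^8n)$.*

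### (b) Adding many sample points

The idea of conditioning so that independent local contributions remain is due to Avram & Bertsimas (1993). See also Penrose & Peres (2011) and Goldstein *et al.* (2018).

*Proof of proposition 3.2.* Take a sample $\zeta$ of size $n-m$, and $2m$ further independent points $V_1,V_1',\dots,V_m,V_m'$, which we call *visitors*. For each of these $n+m$ points $w$, let $B_w$ be the ball about $w$ through the $k$th nearest point of $\zeta\setminus\{w\}$. Let $c(v)$ be the change in the sum when the visitor $v$ alone is added to $\zeta$. It has the law of $\Delta_{n-m+1}$.

Call $v$ *isolated* if no $B_w$ contains both $v$ and another visitor. Adding $v$ affects only the terms of points $w$ with $v\in B_w$. So an isolated visitor changes the sum by exactly $c(v)$, whichever other visitors are present.

If $V_1$ is not isolated, then either it shares a ball $B_w$, $w\in\zeta$, with another visitor, or it lies in the ball of another visitor, or another visitor lies in its ball. By lemma 4.1(ii), this has probability at most
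$$(2m-1)\frac{k(k+1)+2k}{n-m+1}\le4\theta k(k+3)\le\frac{\delta^2}4 .$$

Call $i$ *good* if $c(V_i)\in A_1$, $c(V_i')\in A_2$ and both visitors are isolated. Let $N$ be the number of good indices. When every list contains $k+2$ points of $\zeta$, the value $c(v)$ and the isolation of $v$ are determined by the lists containing $v$. By lemma 4.2, the variances of $N$ and of $N_j=\#\{i:c(V_i)\in A_j\}$ are $O(n\log^8n)$.

It follows that $p_j=P(c(V_1)\in A_j\mid\zeta)=E(N_j/m\mid\zeta)$ has variance $o(1)$. Therefore
$$EN/m\ge E(p_1p_2)-\delta^2/2\ge\delta^2/2-o(1),$$
and Chebyshev's inequality gives the bound on $N$.

Finally, add to $\zeta$ one visitor from each pair, chosen by a fair coin. The result is a sample of size $n$. Conditioning on all the points, and on the coins of the indices that are not good, gives the representation. ∎

### (c) Modifying the sample near one point

In (c)–(e), $F$ is admissible. Write $\xi=\{Z_1,\dots,Z_n\}$ and $x=Z_1$, and let $y_1,y_2,\dots$ be the successive neighbours of $x$ in $\xi$. For a constant $M\ge1$ and an integer $L\ge1$, put
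$$\tau=M/n,\qquad\rho=\rho_x(\tau),\qquad D=B(x,\rho),\qquad W=\{Z_1,\dots,Z_{Ln}\}.$$
A *modification* is a set $\zeta$ with $x\in\zeta\subseteq W$ and $\zeta\setminus D=\xi\setminus D$.

Let $h(w;\zeta)$ be the kernel evaluated at $w$ and its neighbours in $\zeta$. Let $g$ be a second kernel, which uses only the first $j$ neighbours, where $1\le j\le k$. Define
$$\varphi_w(\zeta)=h(w;\zeta)-h(w;\zeta\setminus\{x\}),\qquad G(\zeta)=g(x;\zeta)+\sum_{w\in\zeta\setminus\{x\}}\varphi_w(\zeta). \tag{4.1}$$
If $g=h$, then $G(\xi)$ has the law of $\Delta_n$. Note that $\varphi_w(\zeta)=0$ whenever $k$ other points of $\zeta$ are closer to $w$ than $x$ is.

**Lemma 4.3.** *For all $M,L,\epsilon$ there is $\delta>0$ such that the following holds for large $n$. If $P([G(\xi)]>t)\le\delta$, then with probability at least $1-\epsilon$ every modification satisfies $[G(\zeta)]\le t$.*

*Proof.* Let $K=\lceil2LM/\epsilon\rceil$. With probability at least $1-\epsilon/2$, at most $K$ points of $W\setminus\{x\}$ lie in $D$.

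Write $\xi_m=\{Z_1,\dots,Z_m\}$. If $G(\xi_{m+1})\ne G(\xi_m)$, then $Z_1$ and $Z_{m+1}$ both belong to the set formed by some point of $\xi_{m+1}$ and its $k+1$ nearest neighbours. By exchangeability this has probability at most $(k+2)^2/m$. So, for large $n$, we have $P([G(\xi_m)]>t)\le2\delta$ whenever $|m-n|\le K$.

Condition on $x$ and on the set of indices whose points fall in $D$. Suppose that $a\le K$ of the indices $2,\dots,n$ do so. Consider a modification with $b\le K$ specified indices in $D$, apart from that of $x$. It consists of $x$, of $b$ independent points conditioned to lie in $D$, and of $n-1-a$ independent points conditioned to lie outside $D$. Let $q(x,a,b)$ be the probability that it has $[G]>t$.

Given $x$, the sample $\xi_{n-a+b}$ has exactly $b$ other points in $D$ with probability tending to $e^{-M}M^b/b!$. For large $n$ this probability exceeds $e^{-M}/(2K!)$, so $Eq(x,a,b)\le4e^MK!\,\delta$. A union bound shows that the failure probability is at most
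$$\epsilon/2+2^K(K+1)^2\cdot4e^MK!\,\delta.\qquad\blacksquare$$

By iterating (1.2), for all $b>1$ and $\epsilon>0$ we can find $a$ with
$$\limsup_{u\to0}P\big(\rho_X(au)<b\rho_X(u)\big)<\epsilon. \tag{4.2}$$

**Lemma 4.4.** *For every $\epsilon>0$ there is $M$ such that, for large $n$, with probability at least $1-\epsilon$:*

(A) *$3\|x-y_{k+1}\|\le\rho$, and no point of $\xi\setminus D$ has $x$ among its $k+1$ nearest neighbours in $\xi$.*

*Proof.* Let $R_w$ be the distance from $w\in\xi$ to its $(k+1)$th neighbour. Call $w$ *exceptional* if $3R_w>\rho_w(\tau)$. By lemma 4.1(ii), $P(R_x>\rho_x(M_0/n))\le(k+1)/M_0$. Together with (4.2), this gives an $M$ for which $x$ is exceptional with probability at most $\epsilon/(k+2)$.

If $w\notin D$ has $x$ among its $k+1$ nearest neighbours, then $B(w,2R_w)\supseteq D$, so $w$ is exceptional. Each exceptional point has $k+1$ such neighbours. By exchangeability, $x$ is one of them with probability at most $(k+1)\epsilon/(k+2)$. ∎

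### (d) Clusters

Let $T=\{x,y_1,\dots,y_{j-1}\}$. We use tight groups of $k+1$ points, whose members cannot have $x$ as a neighbour. Such groups also appear in Schulte & Trapp (2022).

**Lemma 4.5.** *For every $\epsilon>0$ there are $M,L,K$ such that, for large $n$, the following event has probability at least $1-\epsilon$. Statement (A) holds. There is a set $U$ with*
$$(\xi\cap D)\setminus T\subseteq U\subseteq(W\cap D)\setminus T,\qquad|U|\le K,$$
*and there are disjoint clusters $C_u\subseteq(W\cap D)\setminus T$, $u\in U$, of $k+1$ points each, such that:*

(B) *$u$ is the point of $C_u$ nearest to $x$, and each point of $C_u$ is closer to all the others than it is to $x$;*

(C) *for each $w\in T$, of any two clusters one is entirely closer to $w$ than the other, and each cluster lies entirely inside or entirely outside $B(w,\|w-x\|)$;*

(D) *$U\cap B(x,r)\ne U\cap B(w,s)$ whenever $w\in T\setminus\{x\}$, $\|x-y_j\|\le r<\|x-y_{j+1}\|$ and $s\ge\|x-w\|$.*

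*Proof.* We discard finitely many events. Each constant is chosen, given the earlier ones, so that the corresponding event has arbitrarily small probability for large $n$.

Choose $M$ by lemma 4.4. Choose $a$ by (1.2), so that we may assume $F(B(x,2\rho))\le a\tau$; call $x$ *regular* when this holds. For $w\in T$ and an integer $m$, the *$m$-shells about $w$* are the $m$ sets of the form $D\cap\{r<\|\cdot-w\|\le r'\}$, each of measure $\tau/m$, that partition $D$ up to a null set.

*Step 1: the set $U$.* If $j=1$, then (D) is vacuous and we put $L_1=1$. Let $j\ge2$. The expected number of $w\in(\xi\cap D)\setminus\{x\}$ with $s_\tau(x,w)<\eta$ is at most $MP(s_\tau(X,X')<\eta)$. By (1.3), we may choose $\eta$ and assume that $s_\tau(x,w)\ge\eta$ for all $w\in T\setminus\{x\}$.

Let $m_0=\lceil4/\eta\rceil$. A *tile* is the intersection of an $m_0$-shell about $x$ with an $m_0$-shell about some $w\in T\setminus\{x\}$. There are at most $km_0^2$ tiles, and they are determined by $T$. For $L_1$ large, we may assume that every tile of measure at least $\eta\tau/(2m_0^2)$ contains one of $Z_{n+1},\dots,Z_{L_1n}$. In both cases put
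$$U=(\{Z_1,\dots,Z_{L_1n}\}\cap D)\setminus T .$$
As $E|U|\le L_1M$, we may choose $K$ and assume $|U|\le K$.

Suppose that (D) fails for $w,r,s$. Then $y_{j+1}\notin B(w,s)$, so $s<2\|x-y_{j+1}\|$, and both balls lie in $D$ by (A). Their symmetric difference has measure at least $\eta\tau$. Remove the shell about $x$ cut by the radius $r$ and the shell about $w$ cut by the radius $s$. What remains is a union of at most $m_0^2$ tiles, of total measure at least $\eta\tau/2$. It therefore contains a point of $U$, a contradiction.

Given $T\subseteq D$ and its indices, the other points of $\xi$ are independent. The law of their locations is $F$ conditioned on the complement of a ball inside $D$, and so is at most $2F$. Thus, for any Borel set $A$ determined by $T$,
$$P(|U\cap A|\ge i\mid T)\le\big(2L_1M\,F(A)/\tau\big)^i\qquad(i=1,2). \tag{4.3}$$

*Step 2: covering by small balls.* Let $0<\theta<\alpha<1$. Call $u\in D$ *thin* if $F(B(u,\|u-x\|/20))<\theta\tau$. A thin point outside $B(x,\rho_x(\alpha\tau))$ satisfies
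$$\rho_u(\alpha\tau)\le2\|u-x\|<40\rho_u(\theta\tau).$$
It therefore belongs to the non-random set $A=\{u:\rho_u(\alpha\tau)<40\rho_u(\theta\tau)\}$. Given $\alpha$, we use (4.2) to choose $\theta$ so that $F(A)\le\alpha^2/a$ for large $n$.

If $x$ is regular and $u\in D$, then $F(B(u,\|u-x\|))\le a\tau$. For almost every $u$, the set of $x$ satisfying this last inequality has measure $a\tau$. By Fubini's theorem,
$$E\big(F(A\cap D);\ x\text{ regular}\big)\le a\tau F(A)\le\alpha^2\tau .$$
Outside a further event of probability $\alpha$, the thin points thus have measure at most $2\alpha\tau$. Taking $\alpha$ small and using (4.3), we may assume that no point of $U$ is thin.

Apply Vitali's covering lemma to the balls $B(u,\|u-x\|/20)$ with $u\in D$ not thin. The disjoint balls selected lie in $B(x,2\rho)$, so there are at most $a/\theta$ of them. Their dilations $B(u_i,\|u_i-x\|/4)$ cover $U$ and depend only on $x$. Each dilation has diameter smaller than its distance from $x$.

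*Step 3: the clusters.* By (4.3), the probability that two points of $U$ share an $m$-shell about some $w\in T$ is at most $k(2L_1M)^2/m$. Choose $m$ large and discard this event.

Split the union of the dilated balls into disjoint pieces, each contained in one ball. Refine this partition by the $m$-shells about each $w\in T$ and by the balls $B(w,\|w-x\|)$. The resulting *cells* are determined by $T$, and there are at most $(a/\theta)(2m)^k$ of them.

The *cap* of a cell is its part of measure $\theta'\tau$ farthest from $x$, or the whole cell if its measure is smaller than this. For $\theta'$ small, (4.3) lets us assume that $U$ misses all caps. For $L$ large, we may assume that every cap of measure $\theta'\tau$ contains $k$ of the points $Z_{L_1n+1},\dots,Z_{Ln}$.

Let $C_u$ consist of $u$ and $k$ such points from the cap of its cell. Distinct points of $U$ lie in distinct shells about every $w\in T$. Hence the clusters are disjoint, and (B) and (C) hold. ∎

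### (e) Inverting the add-one cost

The alternating sum below is the Block–Marschak inversion from the theory of random utility (Falmagne 1978). In that theory too, orderings that share an initial segment are the obstacle to identification (Turansick 2022).

**Lemma 4.6.** *Suppose that the event of lemma 4.5 occurs, and that $[G(\zeta)]\le t$ for every modification. If $j=1$, then $[g(x,y_1)]\le t$. If $j\ge2$, then*
$$[g(x,y_1,\dots,y_{j-1},y_j)-g(x,y_1,\dots,y_{j-1},y_{j+1})]\le2^Kt. \tag{4.4}$$

*Proof.* For non-empty $J\subseteq U$, consider the modification
$$\zeta_J=T\cup(\xi\setminus D)\cup\bigcup_{u\in J}C_u .$$
Suppose that $J$ contains every point of $U\cap\xi$, except possibly $y_j$. Then $\zeta_J\supseteq\xi\setminus\{y_j\}$, so by (A) the points outside $D$ contribute nothing to (4.1). By (B), neither do the cluster points.

By (C), the term of $w\in T$ depends on $J$ only through the element $u_w(J)$ of $J$ nearest to $w$. Thus
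$$G(\zeta_J)=\sum_{w\in T}f_w(u_w(J)), \tag{4.5}$$
where $f_x(u)=g(x;\zeta_{\{u\}})$, and $f_w(u)=\varphi_w(\zeta_{\{u\}})$ for $w\ne x$. By (B), $f_x(u)=g(x,y_1,\dots,y_{j-1},u)$ for $u=y_j$ and $u=y_{j+1}$. If $j=1$, the choice $J=U\cap\xi$ finishes the proof.

Let $j\ge2$, and order $U$ by distance from $x$. Let $I$ be an initial segment that contains $y_j$ but not $y_{j+1}$. Then $I\cap\xi=\{y_j\}$, so (4.5) applies to every term of
$$\Sigma(I)=\sum_{J\subseteq I}(-1)^{|J|}\,G(\zeta_{J\cup(U\setminus I)}).$$
We compute the contribution of each $w\in T$.

If $I$ is not an initial segment for the distance from $w$, then some $v\in I$ is farther from $w$ than some point of $U\setminus I$. Inserting or deleting $v$ changes the sign of a term but not $u_w$. The contribution is zero.

If $I$ is an initial segment for $w$, let $u$ be its last element and $u^+$ the next element of $U$. Inserting or deleting $u$ cancels all terms except those with $J=\emptyset$ and $J=\{u\}$. The contribution is $f_w(u^+)-f_w(u)$.

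Suppose that this second case occurs for some $w\ne x$. If $u^+\notin B(w,\|w-x\|)$, then $I=U\cap B(w,s)$ with $s=\max(\|w-u\|,\|w-x\|)$, contrary to (D). So by (C), both $C_u$ and $C_{u^+}$ are entirely closer to $w$ than $x$ is. Hence $f_w(u)=f_w(u^+)=0$.

Only $x$ contributes. Therefore $\Sigma(I)$ is the increment of $f_x$ from the last element of $I$ to the next element of $U$. Also $[\Sigma(I)]\le2^{|I|}t$. The segments $I$ have distinct sizes less than $K$, and summing over them gives (4.4). ∎

**Lemma 4.7.** *Let $j\ge2$ and $n\ge j+2$. If the left side of (4.4) exceeds $u$ with probability at most $\epsilon$, then some kernel $g'$ using only $j-1$ neighbours satisfies $P([g(x;\xi)-g'(x;\xi)]>u)\le4\epsilon$.*

*Proof.* Given $T$, the remaining $N=n-j$ points are independent with a common law $\lambda$. Let $v(y)$ be the $\lambda$-measure of the points farther from $x$ than $y$ is. On pairs $(y,y')$ with $y$ nearer to $x$, the pair $(y_j,y_{j+1})$ has $\lambda^2$-density $N(N-1)v(y')^{N-2}$.

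Two conditionally independent copies of $y_j$, put in order, have density $2N^2v(y)^{N-1}v(y')^{N-1}$, which is at most four times as large. So a conditionally independent copy $\tilde g$ of $g(x;\xi)$ satisfies $P([g(x;\xi)-\tilde g]>u)\le4\epsilon$.

Using conditional quantiles, write $\tilde g=\psi(T,V)$, with $V$ uniform on $(0,1)$ and independent of $\xi$. By Fubini's theorem, some fixed value of $V$ gives the required $g'$. ∎

*Proof of proposition 3.1.* Replacing $h$ by $h-a$, we may take $a=0$. We prove the following by induction on $j$. For each $\epsilon$ there are $\delta,\Lambda$ such that, for large $n$, all $h$, all $g$ using $j$ neighbours and all $t\ge0$,
$$P([G(\xi)]>t)\le\delta\quad\Longrightarrow\quad P([g(x;\xi)]>\Lambda t)\le\epsilon .$$
The case $j=k$, $g=h$ is the proposition. The case $j=1$ follows from lemmas 4.3, 4.5 and 4.6, and does not use separation.

Let $j\ge2$, and take $\delta',\Lambda'$ for $j-1$ and $\epsilon/2$. The same three lemmas give $K$ and $\delta\le\delta'/2$ such that, under the hypothesis, (4.4) fails with probability at most $\min(\delta',\epsilon)/8$. Lemma 4.7 then gives $g'$ with
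$$P([g(x;\xi)-g'(x;\xi)]>2^Kt)\le\min(\delta',\epsilon)/2 .$$
Let $G'$ be (4.1) with $g'$ in place of $g$. Then $P([G'(\xi)]>(2^K+1)t)\le\delta'$, so $[g'(x;\xi)]>\Lambda'(2^K+1)t$ with probability at most $\epsilon/2$. Take $\Lambda=\Lambda'(2^K+1)+2^K$. ∎

The constants $\delta$ and $\Lambda$ depend on $F$ and $d$ only through the functions $\epsilon\mapsto a$ and $\epsilon\mapsto\eta$ in (1.2) and (1.3).

### (f) The variance and the limit theorems

Let $I$ be the set of $i\le n$ for which $X_{n+1}$ is among the $k$ nearest neighbours of $X_i$ in the sample of size $n+1$. By lemma 4.1(i), $|I|\le\beta k$.

**Lemma 4.8.** *There is $C_k$, depending only on $k$, such that for $n\ge2k$,*
$$\operatorname{var}(S_n)\le C_k\,n\,\big(E(2|I|+1)^6\big)^{1/5}\big(E|h_{1,n}|^3\big)^{2/3}.$$

*Proof.* We have $\Delta_{n+1}=h_{n+1,n+1}+\sum_{i\in I}(h_{i,n+1}-h_{i,n})$. Let $\Sigma$ be the sum of the $q$th powers of the moduli of these $2|I|+1$ terms, where $q=5/2$. Two applications of Hölder's inequality give
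$$E\Delta_{n+1}^2\le\big(E(2|I|+1)^6\big)^{1/5}(E\Sigma)^{4/5}.$$
Let $\omega$ be the measure of the $k$-nearest neighbour ball of $X_1$ in the sample of size $n$. By exchangeability,
$$E\Sigma=(k+1)E|h_{1,n+1}|^q+E(n\omega|h_{1,n}|^q),$$
and
$$(1-k/n)E|h_{1,n+1}|^q=E(|h_{1,n+1}|^q;\,1\notin I)\le E|h_{1,n}|^q .$$
Since $E(n\omega)^6\le(k+5)^6$, Hölder's inequality gives $E\Sigma\le(3k+7)(E|h_{1,n}|^3)^{5/6}$. Now use (3.1). ∎

We also need theorem 2.2 of Chatterjee (2008). Let $Z'$ be an independent copy of $Z=(Z_1,\dots,Z_n)$, and let $Z^A$ be $Z$ with the coordinates in $A$ taken from $Z'$. For $j\notin A$, write $\partial_jf(Z^A)=f(Z^A)-f(Z^{A\cup\{j\}})$. Put
$$\Theta_A=\sum_{j\notin A}\partial_jf(Z)\,\partial_jf(Z^A),\qquad\Theta=\frac12\sum_{A\subsetneq\{1,\dots,n\}}\frac{\Theta_A}{\binom n{|A|}(n-|A|)} .$$
If $f(Z)$ has variance $s^2\in(0,\infty)$, then the Wasserstein distance between its standardization and $N(0,1)$ is at most
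$$s^{-2}\sqrt{\operatorname{var}(\Theta)}+\tfrac12s^{-3}\sum_jE|\partial_jf(Z)|^3. \tag{4.6}$$

*Proof of theorem 1.2.* Normalize so that $\mu_n=0$ and $\sigma_n=1$. The upper bound follows from lemma 4.8.

Let $\tilde h$ be an independent copy of $h_{1,n}$. The Paley–Zygmund inequality gives $P(|h_{1,n}-\tilde h|>1)\ge1/(8\kappa)$, and hence $Q(h_{1,n};1)\le1-1/(16\kappa)$. Put $v_n^2=\operatorname{var}(S_n)$. By Chebyshev's inequality and theorem 1.1(i),
$$3/4\le Q(S_n;4v_n)\le(4v_n+1)C/\sqrt n .$$
This proves the lower bound.

Let $b=\log n$. By lemma 4.8, the kernel $h\mathbf 1\{|h|>b\}$ gives a sum with variance $O(n(\kappa/b)^{2/3})=o(n)$. So it suffices to treat the sum $f$ for the kernel $h\mathbf 1\{|h|\le b\}$, whose variance is at least $cn/2$ for large $n$. Here $|\partial_jf|\le2(2\beta k+1)b$.

Apply lemma 4.2 to the $2n$ points of $Z$ and $Z'$, with $P_j$ indexing the pair $Z_j,Z_j'$. Suppose that every list contains $k+2$ points of $Z$ and $k+2$ points of $Z^A$. Then both factors in the $j$th term of $\Theta_A$ are determined by the lists meeting $P_j$. Hence $\operatorname{var}(\Theta_A)=O(n\log^{12}n)$, uniformly in $A$.

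The coefficients in $\Theta$ sum to $O(\log n)$. Thus (4.6) is $O(n^{-1/2}\log^7n)$, which tends to zero. ∎

*Proof of corollary 2.2.* No atom of $h_{1,n}$ has mass above $1-\epsilon$, so $\sigma_n^2\ge\epsilon/2$. Theorem 1.2 applies, and $v_n^2$ is of exact order $n$.

It suffices to argue along subsequences on which $h_{1,n}-\lfloor\mu_n\rfloor$ converges in law. The limit is not carried by a residue class. It therefore has atoms $a_1,\dots,a_p$ such that $1$ is an integer combination of the differences $a_i-a_1$. Consequently $\max_i\langle u(a_i-a_1)\rangle\ge c_1|u|$ for $|u|\le\pi$, with $c_1>0$.

For $0<|u|\le\pi$, the kernel $uh$ thus satisfies the hypothesis of theorem 1.1(ii), with $t=c_1|u|/3$ and a probability bound independent of $u$. Hence
$$|Ee^{\mathrm iuS_n}|\le e^{-c_2nu^2}+n^{-3/4}\qquad(|u|\le\pi).$$
By Fourier inversion, the supremum in the corollary is at most
$$\int_{\mathbb R}\Big|\mathbf 1\{|u|\le\pi v_n\}\,Ee^{\mathrm iu(S_n-n\mu_n)/v_n}-e^{-u^2/2}\Big|\,du .$$
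On bounded sets the integral tends to zero by theorem 1.2. The preceding bound controls the tails, since $v_nn^{-3/4}\to0$. ∎

### (g) High dimensions

*Proof of theorem 1.3.* We use the notation of (c), and write $f$ for the density. Lebesgue's differentiation theorem gives two facts for $F$-almost every $x$.

First, translate by $-x$ and scale by $1/\rho$. Then $\xi\setminus\{x\}$ and $W\setminus\xi$ converge, in total variation on bounded sets, to independent homogeneous Poisson processes with means $M$ and $(L-1)M$ in the unit ball.

Second, $F(B(y,\|x-y\|))/F(B(x,\|x-y\|))\to1$ as $y\to x$.

Let $p_n(M)$ be the probability that some point of $\xi\setminus D$ has $x$ among its $k+1$ nearest neighbours. By exchangeability,
$$p_n(M)\le\sum_{i\le k+1}P\big(nF(B(y_i,\|x-y_i\|))\ge M\big).$$
The second fact and lemma 4.1(ii) give
$$\limsup_np_n(M)\le(k+1)P(\Gamma_{k+1}\ge M), \tag{4.7}$$
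where $\Gamma_{k+1}$ has the gamma distribution with shape $k+1$.

*The upper bound.* The number of other sample points in $D$ is asymptotically Poisson with mean $M$. With (4.7), this shows that $\limsup_nP(|I|>2M)$ decays exponentially in $M$, with constants depending only on $k$. Since $|I|\le\beta k$, it follows that $\limsup_nE(2|I|+1)^6$ is bounded in terms of $k$ alone. Lemma 4.8 gives the upper bound in (1.4).

*The other bounds.* Their constants were derived from $k$, $\epsilon$ and the constants of proposition 3.1. It is therefore enough to make $\delta$ and $\Lambda$ independent of $d$ and $F$. By lemma 2.1 and the remark ending (e), this can be done for any bounded range of $d$. For large $d$ we argue directly, with $g=h$ and $a=0$.

Choose $M$ so that the right side of (4.7) is below $\epsilon/8$. Let $L=\lceil8k/\epsilon\rceil$ and $K=\lceil8LM/\epsilon\rceil$. For large $n$, each of the following fails with probability at most $\epsilon/8$:

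1. no point of $\xi\setminus D$ has $x$ among its $k+1$ nearest neighbours in $\xi$;
2. $y_1\in D$;
3. the set $N$ of the $k$ nearest neighbours of $x$ in $W$ is disjoint from $\xi$;
4. the set $W'=(W\cap D)\setminus\{x\}$ has at most $K$ points.

For $d\ge d_0(k,\epsilon)$ the same is true of:

5. the points of $W'$ are more than $1.2\rho$ apart, and each has $k$ points of $\xi\setminus D$ within distance $1.2\rho$.

This follows from the Poisson limit. As $d\to\infty$, the distance between two independent uniform points of the unit ball tends to $\sqrt2$ in probability. Meanwhile, the part of a ball of radius $1.2$ outside the unit ball has mean count at least $M(1.2^d-1)$.

Take $\delta$ from lemma 4.3 for $M$, $L$ and $\epsilon/8$. If $P([\Delta_n]>t)\le\delta$, then with probability at least $1-\epsilon$ statements 1–5 hold and every modification has $[G]\le t$.

By 5, for each $w\in W'$ the value $\varphi_w$ is the same in all modifications containing $w$. For $w\in W'\cap\xi$, statements 1–3 then give
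$$G(\xi\cup N)-G((\xi\cup N)\setminus\{w\})=\varphi_w,$$
so $[\varphi_w]\le2t$. Finally, $h(x;\xi)=G(\xi)-\sum_{w\in W'\cap\xi}\varphi_w$. We may therefore take $\Lambda=2K+1$. ∎

### (h) Necessity of separation

*Proof of theorem 1.4.* If (1.3) fails, there are $\epsilon>0$ and sequences $\tau\to0$, $\eta\to0$ along which $P(s_\tau(X,X')<\eta)\ge\epsilon$. Put $n=\lfloor1/\tau\rfloor$; we may assume that these values are distinct. For all other $n$, use the kernel $\mathbf 1\{x\in A\}$ with $F(A)=1/2$.

The pairs $(x,w)$ with $w\in B(x,\rho_x(\tau))$ and $s_\tau(x,w)<\eta$ have $F^2$-measure between $\epsilon\tau$ and $\tau$. Keep either those in increasing or those in decreasing lexicographic order, so as to obtain a set $\mathcal P$ of measure at least $\epsilon\tau/2$.

For $(x,w)\in\mathcal P$, choose balls $B_{xw}$ about $x$ and $B'_{xw}$ about $w$, each containing both points, with
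$$F(B_{xw})\le\tau,\qquad F(B_{xw}\triangle B'_{xw})<\eta\tau .$$
By continuity the radii can be taken in $\|x-w\|+\mathbb Q$, so the choice can be made measurably. Define
$$h(x,y_1,\dots,y_k)=\mathbf 1\{(x,y_1)\in\mathcal P,\ y_2\notin B_{xy_1}\}-\mathbf 1\{(y_1,x)\in\mathcal P,\ y_2\notin B'_{y_1x}\}.$$
Each of the values $\pm1$ has probability at least $(n-1)(\epsilon\tau/2)(1-2\tau)^{n-2}$, so $\liminf\sigma_n>0$.

The statistic $S_n$ is the sum, over pairs $(X_i,X_j)\in\mathcal P$, of
$$\mathbf 1\{B_{X_iX_j}\text{ contains no third point}\}-\mathbf 1\{B'_{X_iX_j}\text{ contains no third point}\}.$$
So $\Delta_{n+1}\ne0$ requires such a pair, with a third point $X_l$ in the symmetric difference of its two balls and with $X_{n+1}$ in their union.

A given triple $(i,j,l)$ satisfies the first two requirements with probability at most $\eta\tau^2$. At most $3n^2$ triples include the index $n+1$. For the others, the last requirement adds a factor of at most $2\tau$. Hence
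$$P(\Delta_{n+1}\ne0)\le\eta\tau^2(3n^2+2\tau n^3)\le5\eta .$$
Since $|\Delta_{n+1}|\le2\beta k+1$, inequality (3.1) gives $\operatorname{var}(S_n)=O(\eta n)=o(n)$ along the sequence. The equivalence now follows from theorem 1.2. ∎

## 5. Conclusion

For an admissible sampling distribution, a sum of functions of points and their $k$ nearest neighbours spreads out as a sum of independent terms does. The order of its variance, its asymptotic normality and its local limit behaviour can be checked from the law of one summand. Among doubling distributions, the only obstruction to the variance bound is that two points may own nearly the same ball, and so pass a contribution from one to the other.

Some limitations remain. Our limit theorems are centred at the mean, so they do not address bias. The dimension-free bounds are asymptotic in $n$, and do not say how large a sample is needed. We have not characterized the non-doubling distributions for which the variance bound holds; example (ii) of §2(a) shows that a second, telescoping kind of cancellation occurs there.

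## Appendix A. Standard results

*Proof of lemma 2.1.* Fix a point $x$ at which the limit in the definition exists. Let $\lambda$ be the limit measure, $V$ its subspace and $e=\dim V$. Spheres centred in $V$ are $\lambda$-null. Hence $F(B(x,2r))/F(B(x,r))\to2^e\le2^d$, which gives (1.2).

Translate $x$ to the origin and scale by $1/\rho_x(\tau)$. The image of $X'$ converges in law to a uniform point $w$ of the unit ball of $V$. By Skorokhod's representation, we may take this convergence to be almost sure. In the infimum defining $s_\tau$ we may assume $s\le2$, since the symmetric difference increases with $s$ beyond that value.

Let $r,s\ge\|w\|$ be limits, along a subsequence, of nearly optimal radii. The interior of the larger of $B(0,r)$ and $B(w,s)$ contains an open ball of radius $\|w\|/2$, centred on the line through $0$ and $w$, that misses the other ball. Each compact subset of this open ball eventually lies in the symmetric difference. Therefore $\liminf s_\tau\ge(\|w\|/2)^e$.

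Since $\|w\|^e$ is uniform on $(0,1)$, Fatou's lemma gives $\limsup P(s_\tau(X,X')<\eta)\le2^d\eta$. ∎

*Proof of lemma 4.2.* Put $\ell=\lceil\log^2n\rceil$. The indices of the $\ell$ nearest neighbours of a point form a uniformly random subset of the other indices. So, for large $n$, a given list violates (i) with probability at most $\binom\ell{k+1}(2/3)^{\ell-k-1}=O(n^{-4})$.

For (ii), resample one point. A list changes only if it contains that point before or after the change. By lemma 4.1(i), at most $2\beta\ell+1$ lists change. Their old and new versions meet at most $2(\ell+1)(2\beta\ell+1)$ of the sets $P_i$. Thus $\sum T_i$ changes by $O(b\ell^2)$ outside an event of probability $O(n^{-3})$, and by $O(bn)$ always. The claim follows from the Efron–Stein inequality for non-symmetric statistics (Steele 1986). ∎
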